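# On the Worst Case of Locally Optimizing a Dubins Tour by Reinserting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the refinement of Dubins TSP tours proposed by Sadeghi and Smith, which alternates three-point heading updates with the deletion and reinsertion of a point. We allow each step to reinsert up to $k$ points, for any fixed $k$, provided that the tour does not get longer. We construct $n$ points in the plane, pairwise at least four turning radii apart and with $O(n)$-bit coordinates, and a starting tour from which *every* way of reaching a local optimum takes $2^{\Omega(n)}$ steps. For $2^{\Omega(n)}$ steps the tour stays $\Omega(n)$ times longer than optimal. Yet every local optimum reached by cheapest reinsertions is within a factor $1+2^{-\Omega(n)}$ of optimal. When the starting tour is part of the input, we also show that it is PSPACE-hard to decide whether the refined tour will have length at most $L$ or at least $cnL$, for a constant $c>0$ depending on $k$. Both results also hold for the Euclidean TSP in the plane.

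## I. Introduction

The Dubins vehicle is the standard planar model of an aircraft that flies at constant speed and cannot turn on a radius below $R_{\min}$. Its position $(x,y)$ and heading $\alpha$ obey
$$\dot x=\cos\alpha,\qquad \dot y=\sin\alpha,\qquad |\dot\alpha|\le 1/R_{\min}.$$
A shortest path between two configurations can be found in constant time [2]. Finding a shortest tour through $n$ points, the Dubins TSP, is NP-hard [3].

This paper concerns the method of Sadeghi and Smith [1] for refining a given tour. It repeats two operations until neither helps. One re-optimizes the heading at a point, and the other deletes a point and reinserts it at the cheapest position. Both reduce to the three-point Dubins problem, and in the experiments of [1] the method is fast. We ask whether a faster three-point solver, a better choice of the point to delete, or the reinsertion of several points at once could make it fast on every input. The answer is no, even under the $4R_{\min}$ separation assumed in [1].

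*Related work:* The three-point problem has been studied further in [4], [5]. For a fixed visiting order, headings can be optimized by convex programming [6] or by gradient descent [7]. These results do not bound the number of reinsertions.

For the ordinary TSP, Englert, Röglin and Vöcking [8] give planar instances on which *some* sequence of 2-opt moves is exponentially long. Lower bounds for *every* sequence of moves go back to Krentel [9]. Heimann, Hoang and Hougardy prove such bounds for $k$-opt with any $k\ge2$, and for 2.5-opt, which combines 2-opt with the reinsertion of one point [10]–[12]. This is the closest earlier work, and it uses general or metric edge costs. The PSPACE-hardness of predicting local search was established in [13], also for problems with freely chosen weights. We know of no earlier result of either kind for tours through points in the plane.

Our construction borrows several ideas. Encoding a circuit by rapidly decreasing weights is standard in local search [14]. Bounded-degree systems of binary variables in which all improving sequences are long appear in [15]–[17]. In particular, Michel and Scott [16] force a unique sequence by making each stage of a recursion wait for the next. Our hold node is a form of Muller's C-element [18], and our calling convention is the four-phase handshake of asynchronous circuits [19].

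*Contributions:* We give planar instances on which reinsertion takes exponentially many steps under every selection rule, and on which stopping early loses a linear factor in length. We then show that predicting the final length within a linear factor is PSPACE-hard. Elementary upper bounds match the linear factor up to a constant. For $O(n)$-bit coordinates and a stopping tolerance of $R_{\min}$, they also match the number of steps up to a constant in the exponent.

The main tool stores a bit in a point near the crossing of two nearly straight parts of the tour. The bit records which part visits the point, and small offsets make the tour length follow a prescribed quadratic function of the bits. The point sets have exponential diameter and the starting tours are chosen adversarially. The results therefore do not contradict the experiments in [1], which start from solutions of a discretized problem.

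Section II collects geometric facts, and Section III states the problem and the results. Section IV builds a network of bits that runs a program. Section V realizes this network in the plane, and Section VI completes the proofs.

## II. Preliminaries

We set $R_{\min}=1$. Whatever the headings, the shortest Dubins path from $p$ to $q$ has length in
$$\big[\,|pq|,\ |pq|+15\,\big].\tag{1}$$
Indeed, the $LSL$ path always exists, and it consists of two arcs shorter than $2\pi$ and a segment of length at most $|pq|+2$.

An *order* is a directed cyclic ordering of a point set. For any cyclic sequence $\sigma$ of points, $\ell(\sigma)$ denotes the length of the closed polygon through it. The *detour* of a point $p$ on an edge $ab$ is $|ap|+|pb|-|ab|$.

Let $e$ be the unit vector from $p$ to $q$, and let $\nu$ be a unit normal to $e$. For $|\xi|\le|pq|/2$, Taylor's formula gives
$$|q+\xi-p|=|pq|+e\cdot\xi+\frac{(\nu\cdot\xi)^2}{2|pq|}+O\!\left(\frac{|\xi|^3}{|pq|^2}\right).\tag{2}$$

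We also use the standard *separation bound*. Suppose a nonzero number is obtained from $O(N)$-bit rationals by a bounded number of arithmetic operations and square roots. It is then algebraic of bounded degree and height $2^{O(N)}$, so its absolute value lies between $2^{-O(N)}$ and $2^{O(N)}$.

## III. Problem Formulation

### III.I Refining a Dubins Tour

A *tour* is an order together with a heading at each point. Consecutive configurations are joined by shortest Dubins paths, and $\mathrm{OPT}$ is the minimum length of a tour. Fix $k\ge1$.

- A *step* deletes at most $k$ points, possibly none, reinserts them anywhere, and may change all headings. It must not lengthen the tour.
- A step is *greedy* if its new order is that of a cheapest reinsertion of the deleted points, computed with the other headings fixed.
- A *run* is a finite sequence of steps. It is greedy if all its steps are.
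- A tour is *settled* if no reinsertion of at most $k$ points, with the other headings fixed, shortens it by more than $1$.

For $k=1$, both operations of [1, Section VI] are greedy steps, and a tour that they cannot improve is settled.

**Problem III.1 (Tour refinement).** Given $n$ points with pairwise distances at least $4$ and a starting tour, reach a settled tour by a run.

### III.II Bounds on Tour Refinement

**Proposition III.2 (Upper bounds).** *In an instance with $n\ge2$ points and diameter $D$, every tour has length at most $3n\,\mathrm{OPT}$. Some greedy run of at most $n(D+15)$ steps reaches a settled tour.*

*Proof.* By (1), every tour has length at most $n(D+15)$, while $\mathrm{OPT}\ge2D$ and $D\ge4$. A tour that is not settled admits a greedy step that gains more than $1$. ∎

For fixed $k$, the first theorem attains a ratio $\Omega(n)$ and $D^{\Omega(1)}$ steps simultaneously.

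**Theorem III.3 (Every run is slow).** *For all $m,k\ge1$ there are $n=\Theta(km)$ points and a starting order with the following properties. The points are pairwise at least $4$ apart and have integer coordinates of $O(m+\log k)$ bits. For any starting headings:*

1. *every run of fewer than $2^m$ steps ends in a tour that is not settled and has length at least $m\,\mathrm{OPT}$;*
2. *every settled tour reached by a greedy run has length at most $(1+2^{-m})\,\mathrm{OPT}$.*

The second theorem applies to any algorithm that predicts the outcome, whether or not it performs the steps.

**Theorem III.4 (Predicting the outcome).** *For each fixed $k\ge1$ there is $c>0$ such that, given an instance of Problem III.1 with integer coordinates and an integer $L$, it is PSPACE-hard to distinguish between two cases:*

1. *every settled tour reached by a greedy run has length at most $L$;*
2. *every tour reached by any run has length at least $cnL$.*

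## IV. Switching Networks

This section constructs a quadratic function of binary variables whose descent is forced and carries out a computation. Its interaction graph is designed to be covered by short paths, which will become straight lines in Section V.

### IV.I Networks and Energy

A *network* has nodes with values in $\{0,1\}$ and an acyclic set of arcs. Each arc passes the value of a parent, or its negation, as an input to a child. Every node has a *target* determined by its type:

- A *source* has no input and has target $1$.
- A *copy* node has one input, which is its target.
- An AND node or an OR node has two inputs and the usual target.
- A *hold* node has two inputs and a single child, which copies it without negation. Its target is the common value of the inputs if they agree, and the value of the child otherwise.

Two nodes not joined by an arc may share one *interlock*, which forbids one of their four pairs of values. A state is *legal* if it violates no interlock. In a legal state, a node that differs from its target is *enabled* if flipping it gives a legal state, and *blocked* otherwise. The *graph* of the network has one edge for each arc and each interlock.

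**Lemma IV.1 (Energy).** *For a network with $N$ nodes there is a quadratic polynomial $H$ in the node values, with integer coefficients of size $2^{O(N)}$, whose nonzero product terms correspond exactly to the edges of the graph. In a legal state, flipping an enabled node lowers $H$, and flipping any other node raises $H$.*

*Proof.* Encode the values $0,1$ by $s_v=-1,+1$. Let $B_v$ be the sum of the encoded inputs of $v$, plus $1$ for a source or an OR node, and minus $1$ for an AND node. Whenever $B_v\ne0$, its sign encodes the target.

Define $W_v=1+\sum_cW_c\le2^N$, where $c$ ranges over the children of $v$. Put $M=9\max_vW_v$ and
$$H=-\sum_vW_vs_vB_v+M\cdot(\text{number of violated interlocks}).$$
Flipping $v$ changes the first term by
$$2s_v\Big(W_vB_v+\sum_c\pm W_cs_c\Big),$$
which is less than $M$ in absolute value. If $B_v\ne0$, the bracket has the sign of $B_v$. If $B_v=0$, then $v$ is a hold node and the bracket is $W_cs_c$. So the first term falls when $v$ differs from its target and rises otherwise. The second term rises by at least $M$ if the new state is illegal, and is unchanged otherwise. ∎

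### IV.II Running a Program

Some nodes of our network will be designated as *release nodes*. A *track system* is a family of paths in the graph, called *tracks*, with one to six nodes each, such that:

- **(T1)** Every edge lies on exactly one track, and two tracks share at most one node.
- **(T2)** Every release node lies on one track, and every other node lies on two. No track contains two release nodes.
- **(T3)** After the two-node tracks are discarded, the intersection graph of the remaining tracks is a forest whose components have bounded size.

A *program* has Boolean variables $\beta_1,\dots,\beta_s$ with given initial values. It has a list of $s$ instructions $\beta_i:=\mathrm{NAND}(\beta_j,\beta_{j'})$, one for each $i$, where $i\notin\{j,j'\}$. Given $r$ in unary, the program *accepts* if $\beta_1=1$ after $2^r$ passes through the list.

Deciding acceptance is PSPACE-hard. To see this, encode the configurations of a polynomial-space machine by $r$ bits, one of which indicates acceptance, and let halting configurations be fixed. One pass evaluates a NAND circuit for the next configuration, using one variable per gate. It then copies the result back through two layers of negations. After $2^r$ passes the machine has halted.

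**Proposition IV.2 (Forced execution).** *Given a program and $r,m\ge1$ in unary, one can construct in polynomial time a network with $N=\Theta(s+r+m)$ nodes, $m$ release nodes, a track system and a legal initial state, such that:*

1. *at most one node is enabled in each state reached by flipping enabled nodes, so these states form a single finite sequence, the* execution*;*
2. *the release nodes start at $0$, and none is among the first $2^r$ nodes flipped;*
3. *each release node flips exactly once if the program accepts, and never otherwise.*

*Proof.* We assemble gadgets that communicate through *terminals*, which are additional copy nodes. An input terminal is a parent of the node it is attached to, and an output terminal is a child. A node with an input terminal copies it unless stated otherwise. In the lists of tracks, $\circ$ denotes a terminal attached to the adjacent node. A *link* is an arc from an output terminal, or from the source, to an input terminal. Every link is a two-node track.

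*Merger.* This is an OR node $o$ with two input terminals and one output terminal. Its tracks are $(\circ,o,\circ)$, through the two inputs, and $(o,\circ)$.

*Release gadget.* This is a release node $z$ with an input and an output terminal. Its track is $(\circ,z,\circ)$.

*Reader.* Nodes $f,c$ have input terminals, and $f_0,f_1,c$ have output terminals. Both $f_0$ and $f_1$ copy $f$. Interlocks allow $f_i=1$ only when $c=i$. The tracks are
$$(\circ,c,\circ),\quad(f_0,c,f_1,\circ),\quad(\circ,f,f_0,\circ),\quad(f,f_1).$$

*Writer.* Nodes $u_0,u_1,c$ have input terminals, and $v_0,v_1,g$ have output terminals. Each $v_i$ copies $u_i$, and $g=\mathrm{hold}(u_1,\neg u_0)$. Interlocks allow $v_i=1$ only when $c=i$. The tracks are
$$(\circ,u_1,g,\circ),\quad(\circ,u_0,v_0,\circ),\quad(\circ,c,v_1,\circ),\quad(g,u_0),\quad(v_0,c),\quad(v_1,u_1).$$

*Sequencer.* Nodes $x,y',e$ have input terminals, and $y,p,q,h$ have output terminals. The output of $y$ is linked to the input of $y'$. The targets are
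$$y\leftarrow x,\quad p\leftarrow x\wedge\neg y',\quad q\leftarrow\neg x\wedge y',\quad a\leftarrow e,\quad b\leftarrow\neg e,\quad h\leftarrow\mathrm{hold}(a,b).$$
The interlocks require $b\le y$ and $y\le a$. The tracks are
$$(\circ,x,y,a,e,\circ),\quad(\circ,y,b,h,\circ),\quad(p,x,q,\circ),\quad(\circ,y',p,\circ),\quad(y',q),\quad(e,b),\quad(a,h).$$

*Memory.* Each variable has one writer, and one reader for each place where it is read. Links form a chain that starts at the writer's $g$, passes through the nodes $c$ of these readers, and ends at the writer's $c$. The nodes on these chains are the *memory nodes*. They start with the value of their variable, and all other nodes start at $0$. In this state each sequencer's $b$ is blocked, and every other gadget node equals its target.

When a reader's $f$ rises, only $f_c$ can follow it. When $f$ falls, so does $f_c$.

Suppose a writer's $u_i$ rises while $u_{1-i}=0$ and the non-memory nodes of that variable's readers are all $0$. If the variable already equals $i$, then $v_i$ rises. Otherwise $v_i$ is blocked, $g$ flips, the change travels along the chain, and then $v_i$ rises. When $u_i$ falls, $g$ agrees with its child and keeps its value, and $v_i$ falls. In all these cases one node is enabled at a time.

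*Procedures.* A procedure is a group of gadgets with a designated input terminal and output terminal. A *call* has two halves: the input rises and later the output rises, and then the input falls and later the output falls. We maintain the following by induction. During each half, exactly one node of the procedure or the memory is enabled at a time. At the end of each half none is enabled. After the call, the procedure's non-memory nodes are all $0$ again.

For the instruction $\beta_i:=\mathrm{NAND}(\beta_j,\beta_{j'})$, the input is that of $f$ in a reader of $\beta_j$. Its $f_1$ is linked to $f$ in a reader of $\beta_{j'}$. The second reader's $f_1$ is linked to $u_0$ in the writer of $\beta_i$, and the two nodes $f_0$ are merged into $u_1$. Finally $v_0$ and $v_1$ are merged into the output. Since $i\notin\{j,j'\}$, a call made while no other instruction is active performs the assignment as required.

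To call $P$ and then $Q$, take a sequencer with input at $x$ and output at $h$. Link $p$ to $P$ and $q$ to $Q$, and merge their outputs into $e$. To call $P$ twice, merge $p$ and $q$ into $P$ and link its output to $e$. Omitting terminals and mergers, the two halves of a call are
$$x{\uparrow}\ \ p{\uparrow}\ \cdots\ e{\uparrow}\ \ a{\uparrow}\ \ y{\uparrow}\ \ y'{\uparrow}\ \ p{\downarrow}\ \cdots\ e{\downarrow}\ \ b{\uparrow}\ \ h{\uparrow},$$
$$x{\downarrow}\ \ q{\uparrow}\ \cdots\ e{\uparrow}\ \ b{\downarrow}\ \ y{\downarrow}\ \ y'{\downarrow}\ \ q{\downarrow}\ \cdots\ e{\downarrow}\ \ a{\downarrow}\ \ h{\downarrow}.$$
Each ellipsis is half of an inner call, so each line contains one complete inner call. Apart from the next listed node, the sequencer nodes that differ from their targets are all blocked:

- In the first line, $y$ is blocked until $a{\uparrow}$, $b$ is blocked before $e{\uparrow}$, and $a$ is blocked after $e{\downarrow}$.
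- In the second line, $y$ is blocked until $b{\downarrow}$, $a$ is blocked before $e{\uparrow}$, and $b$ is blocked after $e{\downarrow}$.

While $a\ne b$, the node $h$ agrees with its child and stays fixed. No merger ever has both inputs equal to $1$, so mergers pass on every change. This proves the inductive step.

*The whole network.* Join the instructions by $s-1$ sequencers into a procedure for one pass. Apply the call-twice construction $r+1$ times, and link a source to the resulting input. The source rises once, so only the first half of the outermost call takes place. That half performs $2^r$ passes. Link its output to $f$ in one more reader of $\beta_1$, and link that reader's $f_1$ to a chain of $m$ release gadgets. Claims 1–3 follow.

The arcs are acyclic. No arc leaves a memory chain, and within a procedure the remaining arcs lead from the input, through the inner procedures, to the output.

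Finally, give the source and each unlinked terminal a one-node track. Conditions (T1) and (T2) can be read off the lists, since no link joins two terminals of one track. For (T3), tracks with three or more nodes meet only within a gadget. They form a path of four tracks in a sequencer and a path of two in a reader, and are otherwise disjoint. The one-node tracks add only leaves and isolated vertices. ∎

## V. Networks and Planar Geometry

We now turn the network of Proposition IV.2 into a point set. All lengths in this section are Euclidean.

### V.I Placing the Points

Each release node receives an additional piece of tour, called its *spike*. Tracks and spikes together are called *strands*, so every node has two strands. Label them $0$ and $1$, giving spikes the label $0$. A node *occupies* the strand labeled by its value.

On a track $\tau=(v_1,\dots,v_l)$, let $\chi_j\in\{0,1\}$ indicate that $v_j$ occupies $\tau$. By (T1) and Lemma IV.1,
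$$H=\text{const}+\sum_\tau H_\tau,\qquad H_\tau=\sum_{j=1}^lI_j\chi_j+\sum_{j=1}^{l-1}J_j\chi_j\chi_{j+1}.$$
The integers $I_j$ and $J_j\ne0$ depend on $\tau$ and are bounded in absolute value by an integer $K=2^{O(N)}$. For a spike put $H_\tau=0$. Set $J_l=1$ and $\lambda=1/(C_0K^2)$, where $C_0$ is a large absolute integer constant.

**Lemma V.1 (Sites).** *Fix any integer constant $C_1\ge3$. One can compute in polynomial time a point, called a* site*, for each node and for two* anchors *of each strand, with rational coordinates of $O(N)$ bits, such that:*

1. *On each track, the sites of the first anchor, of $v_1,\dots,v_l$ and of the second anchor lie on a line in this order. Their distances $0=d_0<d_1<\dots<d_{l+1}$ from the first anchor satisfy*
$$\big|\,2\sqrt{d_j/d_{j+1}}-\lambda|J_j|\,\big|\le\lambda^2\qquad(1\le j\le l).$$
2. *The sites are distinct, and three sites are collinear only if they belong to one track.*
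3. *For an integer $D_0=2^{O(N)}$ and $\Lambda=2^{C_1N}D_0$, the spike anchors lie within $D_0$ of $(\Lambda,0)$, and all other sites lie within $D_0$ of the origin.*
4. *The segment from the first anchor of a spike to the site of its release node is not perpendicular to that node's track.*

The proof is in the Appendix.

We perturb the sites using a parameter $\varepsilon$. Write $O^*(X)$ for a quantity of absolute value at most $2^{O(N)}X$, and $\Omega^*(X)$ for one that is at least $2^{-O(N)}X$, with hidden constants independent of $\varepsilon$. We take $\varepsilon=2^{-C_2N}$ and choose the constant $C_2$ last. Each $\Omega^*(\varepsilon^i)$ term below then dominates each $O^*(\varepsilon^{i+1})$ term.

Arrange the strands cyclically, with the $m$ spikes consecutive. A *connector* runs from the second anchor of each strand to the first anchor of the next. There are four kinds of points.

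- **Anchors** lie at their sites.
- **Twins.** Each anchor has a twin on its connector, at distance $\varepsilon^2$ from it.
- **Nodes.** On each track choose $\eta_j=\pm\sqrt{1+\lambda I_j}$ so that $\eta_j\eta_{j+1}J_j<0$ for $j<l$, and fix a unit normal. Displace $v_j$ from its site by a vector whose normal component is $\varepsilon\eta_j\sqrt{d_j}$. The two tracks of a node are not parallel, so both conditions can be met by a displacement of size $O^*(\varepsilon)$. A release node is displaced along the normal of its only track.
- **Pendants.** Let a release node $z$ have spike anchors $A,A'$. Let $u$ be the unit vector from $A$ to the site of $z$, and $u'$ the unit vector from that site to $A'$. The pendant of $z$ is the point
$$t=z-\mu u,\qquad\mu=\frac{\varepsilon^2}{2(1-u\cdot u')}.$$
Since $u\cdot u'<0$, we have $\varepsilon^2/4\le\mu\le\varepsilon^2/2$.

A twin is assigned the site of its anchor, and a pendant the site of its release node. Two points with the same site are *partners*. There are $\Theta(N)$ points in all.

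### V.II Length and Energy

Let $S$ be any state, and let $F$ be a set of release nodes that have value $1$ in $S$. The order $\sigma(S,F)$ follows the strands cyclically, visiting the twins on the connectors. On each track it visits the two anchors and, between them, the occupying nodes in sequence. For a release node $z$ there are three cases.

- If $z$ has value $0$, its spike is $A,t,z,A'$.
- If $z$ has value $1$ and $z\notin F$, its spike is $A,t,A'$. We then call $t$ *loose*.
- If $z\in F$, its spike is $A,A'$, and $t$ is visited next to $z$ on the track. With $e$ the direction of the track, $t$ precedes $z$ if $u\cdot e>0$ and follows $z$ otherwise.

Suppose $z$ occupies its track. By (2), the detours of $t$ on the edges entering and leaving $z$ are
$$\mu(1-u\cdot e)+O^*(\varepsilon^3)\quad\text{and}\quad\mu(1+u\cdot e)+O^*(\varepsilon^3),\tag{3}$$
whichever other nodes occupy the track. Lemma V.1 gives $0<|u\cdot e|<1$. By the separation bound, both detours are $\Omega^*(\varepsilon^2)$, and so is the gap between them. The third case above uses the smaller one.

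**Lemma V.2 (Length follows energy).** *Let $S$ be legal, and let $S'$ arise by flipping a node $v\notin F$. The detour of $v$ on its new strand is at least $\varepsilon^2/4$. The difference $\ell(\sigma(S',F))-\ell(\sigma(S,F))$ has the sign of $H(S')-H(S)$ and absolute value at least $\lambda\varepsilon^2/5$.*

*Proof.* Consider a track, at first without any pendant. Put $\eta_0=\eta_{l+1}=0$ and $\rho_{ij}=\sqrt{d_i/d_j}$. Apply (2) to each of its edges. The first-order terms telescope to zero because the anchors are not displaced. The length of the strand is therefore
$$d_{l+1}+\frac{\varepsilon^2}{2}\sum\frac{(\eta_j-\rho_{ij}\eta_i)^2}{1-\rho_{ij}^2}+O^*(\varepsilon^3),$$
where the sum is over consecutively visited indices $i<j$.

We have $\rho_{0j}=0$ and $\rho_{i,i+1}\le\lambda K$, and hence $\rho_{ij}\le\lambda^2K^2$ for $j\ge i+2$. Up to an error $O(\lambda^2K^2)$, a summand equals

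- $0$, if $j=l+1$;
- $1+\lambda I_j$, if $j\le l$ and either $i=0$ or $j\ge i+2$;
- $1+\lambda I_j+\lambda J_i$, if $1\le i$ and $j=i+1\le l$.

The last case uses $-2\rho_{i,i+1}\eta_i\eta_{i+1}=\lambda J_i+O(\lambda^2K^2)$. The sum is thus $\sum_j\chi_j+\lambda H_\tau+O(\lambda^2K^2)$. By (3), a pendant on the track adds a constant, up to $O^*(\varepsilon^3)$. So adding a node to the track lengthens it by
$$\frac{\varepsilon^2}{2}\big(1+\lambda\,\Delta H_\tau+O(\lambda^2K^2)\big)+O^*(\varepsilon^3),\tag{4}$$
where $\Delta H_\tau$ is the change in $H_\tau$.

Adding $z$ to the spike $A,t,A'$ after $t$ costs $\mu(1-u\cdot u')+O^*(\varepsilon^3)=\varepsilon^2/2+O^*(\varepsilon^3)$. Hence (4) holds for spikes too.

Choose $C_0$ so that the term $O(\lambda^2K^2)$ in (4) is at most $\lambda/4$, and so that $\lambda|\Delta H_\tau|\le3\lambda K\le1/8$. This gives the first claim. A flip removes $v$ from one strand and adds it to another, so the terms $\varepsilon^2/2$ cancel. The length changes by
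$$\frac{\lambda\varepsilon^2}{2}\big(H(S')-H(S)+\vartheta\big)+O^*(\varepsilon^3),\qquad|\vartheta|\le\tfrac12 .$$
Since $H(S')-H(S)$ is a nonzero integer, the second claim follows. ∎

### V.III All Possible Reinsertions

Call $\sigma(S,F)$ *canonical* if $S$ belongs to the execution. For an order $\sigma$ and a point $p$, let $\mathcal R_p$ be the set of orders obtained from $\sigma$ by deleting and reinserting $p$. It includes $\sigma$ itself.

**Proposition V.3 (No unintended improvement).** *There is $\gamma=\Omega^*(\varepsilon^2)$, with $\gamma\le1$, such that the following holds for every canonical order $\sigma=\sigma(S,F)$ and every point $p$.*

1. *One order $\sigma_p\in\mathcal R_p$ is shorter than all the others by at least $\gamma$. If $p$ is the enabled node, then $\sigma_p=\sigma(S',F)$, where $S'$ is the next state. If $p$ is the loose pendant of $z$, then $\sigma_p=\sigma(S,F\cup\{z\})$. Otherwise $\sigma_p=\sigma$.*
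2. *If $p$ is the enabled node, every order in $\mathcal R_p\setminus\{\sigma,\sigma_p\}$ has length at least $\ell(\sigma)+\gamma$.*
3. *The detour of $p$ on every edge of $\sigma$ not incident to $p$ is at least $\gamma$. So is the distance from $p$ to any other point.*

*Proof.* Call an edge *near* if the closed segment between the sites of its endpoints contains the site of $p$. The detour of $p$ is $O^*(\varepsilon)$ on a near edge. On any other edge it is $\Omega^*(1)$, by the separation bound.

Suppose first that $p$ is the loose pendant of $z$. After $p$ is deleted, the only near edges are the two at $z$, by Lemma V.1(2). Claim 1 and the detour bound follow from (3).

For any other $p$, the edge created by deleting $p$ is near. Moving $p$ to an edge that is not near therefore lengthens $\sigma$ by $\Omega^*(1)$. It remains to examine the near edges of $\sigma$ that are not incident to $p$. By Lemma V.1(2) and (T1), such an edge either is incident to the partner of $p$, or runs along a track and passes over the site of $p$.

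We first compute the cost of exchanging adjacent partners. Let $\xi$ be the vector from the earlier partner to the later one. Let $e,e'$ be the directions, measured between sites, in which the order enters and leaves the pair. By (2), the exchange adds
$$\xi\cdot(e+e')+O^*(\varepsilon^3).$$
The main term is $\varepsilon^2(1+e\cdot e')$ for an anchor and its twin, and $\mu(1+u\cdot u')$ for a pair $t,z$ on a spike. In both cases the three sites involved are not collinear, so the term is $\Omega^*(\varepsilon^2)$. For a pair $t,z$ on a track it is $2\mu|u\cdot e|=\Omega^*(\varepsilon^2)$. Thus every exchange lengthens the order by $\Omega^*(\varepsilon^2)$.

The following cases are exhaustive.

- *$p$ is an anchor or a twin.* Its site is not interior to a track, so the only move is an exchange.
- *$p$ is a node other than a release node.* The only move is to the one near edge on its other track. This is the flip of $p$.
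- *$p$ is a release node with value $0$.* The moves are an exchange and the flip.
- *$p$ is the pendant of a release node $z$ with value $0$.* The moves are an exchange and the move to the track of $z$. Deleting $p$ gains only $O^*(\varepsilon^3)$, because $p=z-\mu u$. Its detour on the track differs from that of $z$ by $O^*(\varepsilon^3)$, because the detour has gradient $O^*(\varepsilon)$ between the two points. By Lemma V.2, this move adds $\Omega^*(\varepsilon^2)$.
- *$p$ is a release node with a loose pendant.* Inserting $p$ after the pendant is the flip. Inserting it before the pendant is the flip followed by an exchange. This node is not enabled, since release nodes never return to $0$.
- *$p$ is a node of $F$ or its pendant.* The only move is an exchange.

By Lemmas IV.1 and V.2, a flip shortens $\sigma$ by $\Omega^*(\varepsilon^2)$ if the node is enabled, and lengthens it by $\Omega^*(\varepsilon^2)$ otherwise. This proves claims 1 and 2.

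The detour on the new edge is at least the increase in length caused by the move. This gives the detour bound for all lengthening moves, and Lemma V.2 gives it for the enabled flip. Finally, partners are at least $\varepsilon^2/4$ apart, and all other pairs are $\Omega^*(1)$ apart. ∎

## VI. Lower Bounds for Dubins Tours

We now enlarge the picture so that headings cannot affect any of these comparisons. We also replace each point by $k$ points, so that a step can move at most one original point in full.

Let $n$ be $k$ times the number of points in Section V. Choose an integer $\Gamma\ge100kn/\gamma$ with $O(N+\log k)$ bits. For each point $p$, take an integer point $\hat p$ within distance $1$ of $\Gamma p$. Replace $p$ by the *cluster*
$$\hat p+(4i,0),\qquad0\le i<k.$$
The resulting $n=\Theta(kN)$ points are pairwise at least $4$ apart and have coordinates of $O(N+\log k)$ bits. They can be computed in time polynomial in $n$.

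The *word* of a tour is the cyclic sequence of clusters it visits, with consecutive repetitions merged. We regard it as a sequence of the original points. By (1), a Dubins path from the cluster of $p$ to that of $q$ has length within $17k$ of $\Gamma|pq|$, also when $p=q$. Hence a tour $T$ with word $w$ satisfies
$$\big|\,\mathrm{length}(T)-\Gamma\ell(w)\,\big|\le17kn\le\Gamma\gamma/5\tag{5}$$
for all headings. In particular, if $\ell(w)\ge\ell(w')+\gamma$, then every tour with word $w$ exceeds every tour with word $w'$ in length by more than $1$.

**Lemma VI.1 (Effect of a step).** *Let $T$ have a canonical word $\sigma$, and let a step produce a tour with word $w$.*

1. *If the step is greedy, then $w=\sigma$ or $w=\sigma_p$ for some $p$.*
2. *If $\sigma$ has no loose pendant, then $w=\sigma$ or $w=\sigma_p$ for the enabled node $p$, whether or not the step is greedy.*

*Moreover, if $\sigma_p\ne\sigma$ for some $p$, then $T$ is not settled.*

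*Proof.* Say that $w$ *contains* an order if that order is a cyclic subsequence of $w$. By the triangle inequality, $w$ is at least as long as any order it contains.

We first show that if $w$ contains $\sigma$, then $w=\sigma$. Otherwise $w$ has extra entries between two consecutive points $a,b$ of $\sigma$. These entries either include a third point or produce the pattern $a,b,a,b$. In both cases Proposition V.3(3) gives $\ell(w)\ge\ell(\sigma)+\gamma$. By (5), the step would then lengthen the tour.

If the step deletes no cluster in full, then $w$ contains $\sigma$, so $w=\sigma$. Otherwise the deleted set is exactly the cluster of some point $p$, and the other clusters remain as blocks in their old order. A point reinserted between two blocks makes $w$ contain the corresponding order of $\mathcal R_p$. A point reinserted inside a block makes $w$ contain two different orders of $\mathcal R_p$. So $w$ contains at least one order of $\mathcal R_p$, and if it contains only one, it equals that order.

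Consequently, $w\ne\sigma_p$ implies $\ell(w)\ge\ell(\sigma_p)+\gamma$. Reinserting the cluster as a block realizes the word $\sigma_p$. By (5), this proves claim 1 and the final assertion.

For claim 2, if $p$ is not the enabled node, then $\sigma_p=\sigma$ and the same inequality forces $w=\sigma$. If $p$ is enabled, Proposition V.3(2) and (5) show that $w$ contains no order of $\mathcal R_p$ other than $\sigma$ and $\sigma_p$. If it contains $\sigma$, it equals $\sigma$. Otherwise it contains only $\sigma_p$ and equals $\sigma_p$. ∎

It remains to estimate the tour lengths. The order $\sigma(S,F)$ crosses between the two discs of Lemma V.1(3) exactly $2(m-|F|+1)$ times: twice on connectors, and twice on each spike whose release node is not in $F$. Each crossing has length $\Lambda+O(D_0)$, and each other edge has length $O(D_0)$.

Put $\theta=2^{-m-1}$. Since $N\ge m$, a large enough $C_1$ ensures that every tour $T$ with word $\sigma(S,F)$ satisfies
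$$\left|\frac{\mathrm{length}(T)}{\Gamma\Lambda}-2(m-|F|+1)\right|\le\theta,\qquad\left|\frac{\mathrm{OPT}}{\Gamma\Lambda}-2\right|\le\theta.\tag{6}$$
The second estimate holds because every tour crosses at least twice, and some tour crosses exactly twice.

Let $S_0,S_1,\dots$ be the execution. As the starting tour, take any tour with word $\sigma(S_0,\emptyset)$.

*Proof of Theorem III.3.* Use the program $\beta_1:=\mathrm{NAND}(\beta_2,\beta_2)$, $\beta_2:=\mathrm{NAND}(\beta_1,\beta_1)$, with initial values $(1,0)$ and $r=m$. It accepts, and $N=\Theta(m)$.

In each state $S_i$ with $i<2^m$, all release nodes are $0$ and some node is enabled. By Lemma VI.1(2), a run of fewer than $2^m$ steps ends with a word $\sigma(S_i,\emptyset)$, where $i<2^m$. The tour is therefore not settled. By (6), its length is at least
$$\frac{2m+2-\theta}{2+\theta}\,\mathrm{OPT}\ge m\,\mathrm{OPT}.$$

By Lemma VI.1(1), a greedy run keeps the word canonical. If it ends in a settled tour, then no node is enabled and no pendant is loose. So the execution has finished and $|F|=m$. By (6), the length is at most
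$$\frac{2+\theta}{2-\theta}\,\mathrm{OPT}\le(1+2^{-m})\,\mathrm{OPT}.\qquad∎$$

*Proof of Theorem III.4.* Given a program and $r$, take $m=s+r$ and $L=3\Gamma\Lambda$, and set all starting headings to $0$. Then $n=\Theta(km)$.

If the program accepts, the preceding argument shows that every settled tour reached greedily has $|F|=m$. Its length is at most $(2+\theta)\Gamma\Lambda\le L$.

If the program does not accept, no release node ever rises. By Lemma VI.1(2), every reachable tour then has a word $\sigma(S_i,\emptyset)$. Its length is at least $2m\Gamma\Lambda=(2m/3)L\ge cnL$, for a constant $c>0$ depending only on $k$. ∎

**Corollary VI.2.** *Theorems III.3 and III.4 also hold for the Euclidean TSP in the plane, with straight segments in place of Dubins paths.*

*Proof.* The only property of Dubins paths used is (1), which straight segments also satisfy. ∎

## VII. Conclusion and Future Work

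From a suitable starting tour on well-separated points, refinement by reinsertion takes exponentially many steps, and stopping early loses a linear factor in length. This remains true if all headings are re-optimized at every step, and if any fixed number of points is reinserted at once. Faster three-point solvers therefore reduce the cost of a step but cannot make the method polynomial in the input size.

Two questions remain open. Our starting tours are far from optimal, and we do not know whether the lower bound on the number of steps persists when refinement starts from an optimal tour of the discretized problem. We also do not know whether it persists in the plane when 2-opt moves are added.

## Appendix: Proof of Lemma V.1

We place the sites in four stages, maintaining property 2 among the sites already placed. At any time these sites span $O(N^2)$ lines. A $B\times B$ grid cannot be covered by fewer than $B$ lines. So any integer grid of sufficiently large side $O(N^2)$ contains a new point that lies on none of them. Call such a point *free*.

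*Stage 1.* Process the tracks that do not have exactly two nodes. By (T3), they can be ordered so that at most one node of each has been placed earlier. If none has, put one node at a free point near the origin. Let this node be $v_i$, with site $P$.

Define rationals by $a_0=0$, $a_{l+1}=1$ and $a_j/a_{j+1}=(\lambda J_j/2)^2$ for $1\le j\le l$. Place the sites of the track at $P+(a_j-a_i)\omega$, where $\omega\ne0$. This gives property 1.

The vectors $\omega$ that put a given new site on a given old line form a line. So do the vectors that put a given old site other than $P$ on the new track's line. An integer vector of size $O(N^2)$ avoids all of these, and it preserves property 2. The components in (T3) have bounded size, so the coordinates have $O(N)$ bits.

*Stage 2.* Put all remaining nodes at free points near the origin.

*Stage 3.* Consider a two-node track $(v_1,v_2)$. By property 2 and (T1), the line through their sites contains no other placed site. The value of $\sqrt{d_1/d_2}$ determines the first anchor on this line, and distinct values give distinct anchors. Each other old line excludes at most one value. Hence one of $O(N^2)$ equally spaced rational values in the interval allowed by property 1 preserves property 2. Choose $\sqrt{d_2/d_3}$, and with it the second anchor, in the same way. Both anchors are computed from the two node sites by a bounded number of operations on $O(N)$-bit rationals.

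*Stage 4.* Choose an integer $D_0=2^{O(N)}$ that exceeds the norms of all placed sites and the diameter of the grid used for free points. Put the spike anchors at free points of a grid centered at $(\Lambda,0)$. For each first anchor, also avoid the line through the site of its release node perpendicular to that node's track. This gives properties 3 and 4.

Every choice is made among polynomially many candidates by exact rational tests. ∎
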